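# Closed-Loop Translation of Preferences in Individual Minima-Informed Multi-Objective Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual minima-informed multi-objective model predictive control (MOMPC) turns a preference vector $\beta$ into one plan per sampling instant. Its descent condition only forbids the $n$ objectives to increase. This paper asks what the preference guarantees for the costs accumulated in the nominal closed loop, given the usual terminal ingredients and globally solved subproblems.

For convex Pareto fronts, two of the six methods compared by Herrmann-Wicklmayr and Flaßkamp keep the preference-weighted closed-loop cost of every objective below its initially predicted cost. For $n\ge3$, the other four satisfy no such bound with any constant factor. For arbitrary fronts, a safeguard is proposed that requires no further optimal control problem. It yields the bound with factor $1$ for constant preferences and with factor $H_n=1+\frac12+\dots+\frac1n$ for preferences that change online. These factors are optimal among deterministic decision rules that observe only attainable cost vectors and preferences. Without convexity, every such rule needs memory to attain a finite factor.

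## 1 Introduction

A multi-objective controller is attractive because its trade-off can be changed during operation. In MOMPC, a decision-making (DM) method does so by mapping a preference vector to a point of the current Pareto front. That point describes a plan of which only the first input is applied. What matters to the user is therefore the cost $J_i^{\mathrm{cl}}$ that each objective accumulates in closed loop.

Grüne and Stieler [2] require each plan to be no worse, in every objective, than the shifted previous plan. They obtain $J_i^{\mathrm{cl}}\le J_i^\star(0)$, where $J^\star(0)$ is the cost of the first plan. Eichfelder et al. [3] weaken the assumptions but keep this requirement for at least one objective. In both works, the estimates depend only on the first decision. The effect of later decisions is examined numerically in [3].

Herrmann-Wicklmayr and Flaßkamp [1] give the DM more room: a plan only has to be no worse than the cost vector selected one step earlier. They prove stability and compare six DM methods built from the individual minima (IM). They also note that the performance bounds of [2] are no longer available. Indeed, a stage cost that has been paid is not deducted from the new upper bound, so it can be spent again. The translation of preferences is measured in [1] on a single front. This raises the question of whether a preference says anything about the closed-loop costs.

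The contribution of this paper is an answer to that question, with the descent condition of [1] left unchanged. The answer concerns the estimate

$$\sum_{k=0}^\infty \beta_i(k+1)\,\ell_i(k)\le c\,J_i^\star(0),\qquad i=1,\dots,n,\tag{1}$$

where $\ell(k)$ is the stage cost paid at step $k$. For a constant $\beta>0$, it reads $J_i^{\mathrm{cl}}\le c\,J_i^\star(0)/\beta_i$. There are three parts:

1. *Convex fronts:* Normal boundary intersection with the quasi-normal and the nadir-CHIM method satisfy (1) with $c=1$. The two weighted-sum methods can produce infinite costs. For $n\ge3$, the two remaining methods admit no finite $c$ either.
2. *Arbitrary fronts:* An acceptance test, with the IM as fallback, equips any method with $c=1$ for constant preferences and with $c=H_n$ for arbitrary preference sequences.
3. *Optimality:* These values are the best possible for deterministic rules that decide from attainable cost vectors and preferences (Table 1).

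| Problems and rules | Constant $\beta>0$ | Arbitrary $\beta(k)$ |
|---|---|---|
| Convex fronts | $1$ | $1$ |
| Arbitrary fronts, memoryless rules | $\infty$ | $\infty$ |
| Arbitrary fronts, rules with memory | $1$ | $H_n$ |

*Table 1: Smallest factor $c$ in (1) for DM rules as in Definition 1, for every $n\ge2$ and every horizon $N\ge2$.*

Some ingredients of the proofs originate in bargaining theory and online allocation. They are credited in Remarks 1 and 3.

Section 2 recalls the scheme and defines the performance metric. Section 3 classifies the six methods on convex fronts. Section 4 presents the safeguard and the lower bounds, and Section 5 concludes.

**Notation.** Vector inequalities, including strict ones, are componentwise. The symbol $\circ$ denotes the componentwise product, $e_i$ a unit vector, $\mathbf 1$ the vector of ones, and $\operatorname{sum}(v)=\mathbf 1^\top v$. The $i$-th component of an indexed vector $p_k$ is $[p_k]_i$. Preferences satisfy $\beta\ge0$ and $\operatorname{sum}(\beta)=1$.

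## 2 Individual Minima-Informed MOMPC

### 2.1 Problem Statement

Let $n\ge2$ and $N\ge2$. A *plan* from a state $z$ is a trajectory of $z_{j+1}=f(z_j,v_j)$ with $z_0=z$, $(z_j,v_j)\in Z\times V$ for $j<N$, and $z_N\in Z_0\subseteq Z$. Its cost vector is

$$J=\sum_{j=0}^{N-1}\ell(z_j,v_j)+F(z_N)\in\mathbb R^n.$$

The *image set* $\mathbf J(z)$ consists of the cost vectors of all plans from $z$. The hypotheses of [1] are assumed throughout, and all counterexamples below satisfy them.

**Assumption 1 (Admissible problem).**

1. The costs $\ell$ and $F$ are continuous and nonnegative, and the set of plans from each state is compact.
2. There is $\kappa:Z_0\to V$ such that $f(z,\kappa(z))\in Z_0$ and $F(f(z,\kappa(z)))+\ell(z,\kappa(z))\le F(z)$ on $Z_0$.
3. There are a controlled fixed point $z_*$ in the interior of $Z_0$ and class-$\mathcal K$ functions $\alpha_\ell,\alpha_F$ with $\ell_i(z,v)\ge\alpha_\ell(\|z-z_*\|)$ and $F_i(z)\le\alpha_F(\|z-z_*\|)$ for all $i$.

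An admissible problem has *convex fronts* if $\mathbf J(z)+\mathbb R^n_{\ge0}$ is convex for every $z$. This holds, for example, for linear dynamics with convex costs and constraint sets.

Starting from a state with $\mathbf J(z(0))\neq\emptyset$, the scheme selects a point $J^\star(k)$ from

$$\mathbf J_0=\mathbf J(z(0)),\qquad \mathbf J_k=\{J\in\mathbf J(z(k))\mid J\le J^\star(k-1)\},\quad k\ge1.\tag{2}$$

The first input of any plan with cost $J^\star(k)$ is applied. This yields $z(k+1)$ and the stage cost $\ell(k)$, and $J^{\mathrm{cl}}=\sum_k\ell(k)$. All optimization problems are assumed to be solved globally. The upper bounds below hold for any choice of $J^\star(0)$, so they cover both initializations in [1].

### 2.2 Decision-Making Methods

At step $k$, the $i$-th IM $\phi^i$ is a minimizer of $J_i$ over $\mathbf J_k$. The pay-off matrix is $\Phi=[\phi^1,\dots,\phi^n]$. Its row-wise minimum and maximum are the utopia point $J_{\mathrm{UP}}$ and the nadir point $J_{\mathrm{NP}}$. Let $C=\operatorname{diag}(J_{\mathrm{NP}}-J_{\mathrm{UP}})^{-1}$.

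Let $\nu$ be a normal of the hyperplane through $C\phi^1,\dots,C\phi^n$. The normal of the convex hull of the IM (CHIM) is $\eta=\pm C\nu$, and the visual normal is $\eta_{\mathrm{vis}}=\pm C^{-1}\nu$. As in [1], each sign is chosen so that the first component of largest absolute value is negative.

A weighted-sum (WS) method minimizes $w^\top J$ over $\mathbf J_k$. A Pascoletti–Serafini (PS) method maximizes $\rho\in\mathbb R$ subject to

$$J\in\mathbf J_k,\qquad J\le J_{\mathrm{SO}}+\rho\, d.$$

**List 1: The DM methods of [1].** NBI stands for normal boundary intersection [4].

- **WS(1)**, scaled weights: $w=C\beta$.
- **WS(2)**, knee point: $w=-\eta$.
- **PS(1)**, NBI with the normal: $J_{\mathrm{SO}}=\Phi\beta$, $d=\eta$.
- **PS(2)**, NBI with the quasi-normal: $J_{\mathrm{SO}}=\Phi\beta$, $d=J_{\mathrm{UP}}-\Phi\mathbf 1/n$.
- **PS(3)**, NBI with the visual normal: $J_{\mathrm{SO}}=\Phi\beta$, $d=\eta_{\mathrm{vis}}$.
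- **PS(4)**, nadir-CHIM: $J_{\mathrm{SO}}=J_{\mathrm{NP}}$, $d=\Phi\beta-J_{\mathrm{NP}}$.

If $d=0$ in PS(2) or PS(4), any $J\in\mathbf J_k$ with $J\le J_{\mathrm{SO}}$ is selected.

### 2.3 A Closed-Loop Performance Metric

**Definition 1 (DM rule, performance factor).** A *DM rule* selects $J^\star(k)\in\mathbf J_k$ as a deterministic function of $\mathbf J(z(0)),\dots,\mathbf J(z(k))$ and $\beta(0),\dots,\beta(k)$. It is *memoryless* if, for $k\ge1$, the selection is a fixed function of $\mathbf J(z(k))$, $J^\star(k-1)$ and $\beta(k)$. It has *performance factor* $c$ on a class of problems and preference sequences if (1) holds along every resulting closed loop.

The methods in List 1 are memoryless DM rules once ties and degenerate cases are resolved in a fixed way from the same data. Definition 1 also admits *a posteriori* methods that compute the entire front.

The link between the IM and the closed-loop costs is the vector of *attainable decreases*

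$$a(k)=J^\star(k-1)-J_{\mathrm{UP}}(k),\qquad k\ge1.$$

**Lemma 1.** *For $k\ge1$, the set $\mathbf J_k$ is nonempty and compact, and*

$$\ell(k-1)\le a(k)\le J^\star(k-1),\qquad \phi^i\le J^\star(k-1)-a_i(k)\,e_i.\tag{3}$$

*Proof.* Shift the previous plan and append $\kappa$. By item 2 of Assumption 1, this *candidate* is a plan from $z(k)$ with cost at most $J^\star(k-1)-\ell(k-1)$. Its cost therefore lies in $\mathbf J_k$, which gives the first inequality. The second follows from $J_{\mathrm{UP}}\ge0$. The last is an equality in component $i$ and follows from (2) in the other components. Compactness follows from item 1. ∎

Thus the cost paid at step $k$ is redistributed by the decision at step $k+1$. This explains the index shift in (1).

## 3 Convex Pareto Fronts

### 3.1 Methods With a Performance Guarantee

**Theorem 1 (Closed-loop translation).** *On admissible problems with convex fronts, PS(2) and PS(4) have performance factor $1$ for all preference sequences. For $n=2$, the same holds for PS(1) and PS(3) as long as their directions are defined.*

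*Proof.* Let $k\ge1$ and $\beta=\beta(k)$. By convexity, some $J\in\mathbf J(z(k))$ satisfies $J\le\Phi\beta$. Since $\Phi\beta\le J^\star(k-1)$, this point lies in $\mathbf J_k$.

The directions of PS(2) and PS(4) satisfy $d\le0$. For $n=2$, the vector $\phi^2-\phi^1$ has a nonnegative first and a nonpositive second component. Hence $d\le0$ also holds for PS(1) and PS(3).

Each ray passes through $\Phi\beta$, at $\rho_0=1$ for PS(4) and at $\rho_0=0$ otherwise. The value $\rho_0$ is feasible, so the optimal $\rho$ is at least $\rho_0$, and $J^\star(k)\le\Phi\beta$. If $d=0$, this inequality is the constraint itself. Averaging the last inequality in (3) with the weights $\beta_i$ gives

$$J^\star(k)\le\Phi\beta\le J^\star(k-1)-\beta(k)\circ a(k).\tag{4}$$

Summing over $k$ and using $a(k)\ge\ell(k-1)$ and $J^\star(k)\ge0$ proves (1) with $c=1$. ∎

**Remark 1 (Related ideas).** The inequality $J^\star\le\Phi\beta$ is a weighted form of the midpoint domination property from bargaining theory [5]. Using each agreement as the status quo of the next negotiation, as (2) does, is studied in [6]. In [7], a bound like (4) is imposed as a constraint on one auxiliary cost. Here it holds for all objectives without being imposed.

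### 3.2 Methods Without a Performance Guarantee

**Theorem 2 (Failure of the other methods).** *Fix $N\ge2$ and a constant preference $\beta>0$.*

*a) For $n\ge2$, there is an admissible problem with convex fronts on which WS(1) and WS(2) yield $J_i^{\mathrm{cl}}=\infty$ for some $i$.*

*b) For $n\ge3$, neither PS(1) nor PS(3) has a finite performance factor on admissible problems with convex fronts.*

*Proof.* Number the objectives so that $\beta_1=\min_i\beta_i$. The index $m$ ranges over $\{2,\dots,n\}$.

**Common construction.** Let $f(z,v)=z/2$, $Z=Z_0=[-1,1]$, $z(0)=1$ and $V=\{v\in\mathbb R^n_{\ge0}\mid\operatorname{sum}(v)\le1\}$. Set

$$\ell_1=\lambda\,(|z|+\operatorname{sum}(v)),\qquad \ell_m=|z|\,(1+h_m(v)),\qquad F(z)=2\ell(z,0),$$

with $\lambda>0$. Each $h_m:V\to[0,1]$ will be affine, vanish only at $e_m$, and equal $1$ at one of the points $0,e_2,\dots,e_n$. Assumption 1 holds with $\kappa=0$, and all image sets are polytopes.

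At step $k$, the state is $z=2^{-k}$. With $t=\sum_j\operatorname{sum}(v_j)$, every plan has $J_1=\lambda(2z+t)$ and $J_m\in[2z,4z]$. Hence (2) holds automatically for all $m$. It reduces to a budget $t\le B=B_k$, where

$$B_0=N,\qquad B_k=\min\{N,\ t(k-1)+2z(k)\},$$

and $t(k)$ belongs to the plan selected at step $k$.

Let $\omega$ be the maximum of $\sum_j2^{-j}\operatorname{sum}(v_j)$ under this budget. It is attained only by spending the whole budget on the earliest stages. Put $\bar v=\omega^{-1}\sum_j2^{-j}v_j\in V$. Then $J_m$ equals $z\omega\,h_m(\bar v)$ plus a term independent of the plan.

The first IM has $t=0$. The $m$-th IM has $\bar v=e_m$ and $t=B$. Therefore $J_{\mathrm{NP}}-J_{\mathrm{UP}}=(\lambda B,z\omega,\dots,z\omega)$, and the normalized cost vector is

$$y=C(J-J_{\mathrm{UP}})=\big(t/B,\ h_2(\bar v),\dots,h_n(\bar v)\big).$$

**Part a).** Choose $\lambda=1$ and $h_m(v)=1-e_m^\top v$. The normalized IM are $\mathbf 1-e_i$, so WS(2) coincides with WS(1) for the uniform preference. It suffices to treat WS(1), which minimizes $\beta^\top y$.

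In this objective, $[v_j]_1$ has the coefficient $\beta_1/B$, and $[v_j]_m$ has the coefficient $\beta_1/B-2^{-j}\beta_m/\omega$. Suppose $B>1$. Then $\omega<B$, so the smallest coefficient is negative, and it occurs only at $j=0$.

A plan with $\operatorname{sum}(v_0)<1$ can thus be improved, either by using free budget or by moving input from a later stage to stage $0$. Every optimal plan therefore has $\operatorname{sum}(v_0)=1$, and the next budget again exceeds $1$. By induction, $\ell_1(k)\ge1$ for all $k$.

**Part b), shooting directions.** Let $m\mapsto m^+$ be the cyclic shift of $\{2,\dots,n\}$. Let $u\in(0,\frac12)$ and $\tau=1-2u$. Define

$$h_m(e_1)=\beta_1u,\qquad h_m(e_m)=0,\qquad h_m(e_{m^+})=1,$$

and $h_m=u$ at the other vertices of $V$, including $0$.

The normal $\nu$ is characterized by $\nu_1-u\nu_{m^+}+(1-u)\nu_m=0$ for all $m$. Since $u<1-u$, the only solution with $\nu_1=0$ is zero. Hence $\nu=(\tau,-1,\dots,-1)$ up to a factor.

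Put $\sigma=z\omega/(\lambda B)$. By the sign convention, $Cd$ is a positive multiple of $(\delta,-1,\dots,-1)$, where

- $\delta=\tau$ for PS(3), provided that $\tau<\sigma$;
- $\delta=\tau\sigma^2$ for PS(1), provided that $\tau\sigma<1$.

After rescaling $\rho$, the constraints of both methods read

$$y_1\le1-\beta_1+\rho\delta,\qquad y_m\le b_m-\rho,\tag{5}$$

with $b_m=\beta_1u+\sum_{j\ge2}\beta_jh_m(e_j)\ge\beta_1u+\beta_1$.

**Part b), one step.** Let $\theta=\min\{1,\delta\}$, and suppose that $\theta=1$ or $u\le\beta_1$. It is claimed that every optimal plan satisfies

$$t\ge\theta B,\qquad \operatorname{sum}(v_0)=\min\{1,t\}.\tag{6}$$

Spend the budget on $e_1$ in the earliest stages and multiply all inputs by $\theta$. This plan has $y_1=\theta$ and

$$y_m=(1-\theta)u+\theta\beta_1u\le b_m-\theta\beta_1.$$

Moreover, $\theta\le1-\beta_1+\theta^2\beta_1$, because $\beta_1(1+\theta)\le1$. Thus $\rho=\theta\beta_1$ is feasible in (5), and the bound on $y_1$ at the optimum is at least $\theta$.

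Suppose that an optimal plan has $t<\theta B$. Then the bound on $y_1$ and the budget are slack, and some stage has room for more input. Adding a small multiple of $e_1$ to that stage lowers every $y_m$. This permits a larger $\rho$, a contradiction.

Suppose next that $\operatorname{sum}(v_0)<1$ and $v_j\ne0$ for some $j\ge1$. For small $\varepsilon>0$, replace $v_j$ by $(1-\varepsilon)v_j$ and add

$$\varepsilon\big(2^{-j}v_j+(1-2^{-j})\operatorname{sum}(v_j)\,e_1\big)$$

to $v_0$. This preserves $t$ and adds a positive multiple of $e_1$ to $\bar v$. Every $y_m$ decreases, and since $\delta>0$, a larger $\rho$ is again feasible. This proves (6).

**Part b), parameters.** Fix $K\in\mathbb N$, and set $M=2^KN$ and $\lambda=1/(Ms)$ with $s>0$. For $k<K$ and $B\ge1$, one has $\omega/B\in[1/N,1]$ and hence $\sigma\in[s,Ms]$.

- For PS(3), take $s=1$, and take $u\le\beta_1$ so small that $\tau^K\ge\frac12$. Then $\tau<\sigma$ and $\theta=\tau$.
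- For PS(1), take $s=2M$ and $\tau=s^{-2}$. Then $\tau\sigma\le\frac12$ and $\theta=1$.

Since $B_0\ge2$ and $B_{k+1}\ge t(k)$, induction with (6) gives $t(k)\ge2\theta^{k+1}\ge1$ for $k<K$. Thus $\ell_1(k)\ge\lambda$ for these $k$, whereas $J_1^\star(0)\le\lambda(N+2)$. Consequently $J_1^{\mathrm{cl}}/J_1^\star(0)\ge K/(N+2)$, and $K$ is arbitrary. ∎

**Remark 2 (Relation to [1]).** In these examples the state converges, in agreement with the stability result of [1]. In part a), the controller nevertheless applies full input forever. The case study in [1] finds no clear winner among PS(2), PS(3) and PS(4). For $n\ge3$, Theorems 1 and 2 separate these methods in the worst case. The cause is that the visual normal can have a positive component, which lets the optimizer take back the decrease assigned to that objective.

## 4 Arbitrary Pareto Fronts

### 4.1 Safeguarded Decision-Making

Without convexity, there may be no feasible point below $\Phi\beta$. The IM can even be the only available points, so the decreases have to be balanced over time.

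For this purpose, each objective is divided by $J_i^\star(0)$. If $J_i^\star(0)=0$, then $\ell_i(k)=0$ for all $k$ by (2) and (3). Such an objective satisfies (1) trivially and is left unscaled. In the new units, $J^\star(0)\le\mathbf 1$.

Let $E_1,\dots,E_n$ be independent exponential random variables with mean $1$. For $S,J\in\mathbb R^n_{\ge0}$, define the potentials

$$\Psi_\beta(S,J)=\inf\Big\{\mu>\max_iS_i\ \Big|\ \sum_i\frac{\beta_iJ_i}{\mu-S_i}<1\Big\},$$

$$\Psi_{\mathrm{var}}(S,J)=\mathbb E\Big[\max_i\,(S_i+J_iE_i)\Big].$$

Both are deterministic functions. The first is evaluated by a scalar bisection and the second by a one-dimensional integral. Both are nondecreasing in $J$ and at least $\max_iS_i$. Furthermore,

$$\Psi_\beta(0,\mathbf 1)=1,\qquad \Psi_{\mathrm{var}}(0,\mathbf 1)=\int_0^\infty\big(1-(1-e^{-\mu})^n\big)\,d\mu=H_n.\tag{7}$$

**Algorithm 1: Safeguarded IM-informed DM.**

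*Options:* $(\Psi,c)=(\Psi_\beta,1)$ for a constant preference $\beta$, or $(\Psi,c)=(\Psi_{\mathrm{var}},H_n)$ for arbitrary preferences.

At $k=0$, select $J^\star(0)$ by any method and set $S(0)=0$. At each $k\ge1$:

1. Compute the IM and set $S(k)=S(k-1)+\beta(k)\circ a(k)$.
2. Compute a proposal $J_{\mathrm{DM}}\in\mathbf J_k$ by any method.
3. If $\Psi(S(k),J_{\mathrm{DM}})\le c$, select $J_{\mathrm{DM}}$. Otherwise, or if there is no proposal, select an IM that minimizes $\Psi(S(k),\phi^i)$.

The fallback rests on the following inequality.

**Lemma 2 (Some IM preserves the potential).** *Let $S\ge0$ and $0\le a\le J$, and let $\beta$ be a preference. For $\Psi\in\{\Psi_\beta,\Psi_{\mathrm{var}}\}$,*

$$\min_i\Psi(S+\beta\circ a,\ J-a_ie_i)\le\Psi(S,J).$$

*Proof.* **The potential $\Psi_\beta$.** Take any $\mu>\Psi_\beta(S,J)$. Put $R_j=\mu-S_j>0$ and $\pi_j=\beta_jJ_j/R_j$, so that $\sum_j\pi_j<1$. Then

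$$R_j':=R_j-\beta_ja_j\ge(1-\pi_j)R_j>0.$$

Put $\gamma_j=\beta_ja_j/R_j'$, and choose $i$ with maximal $\gamma_i$. Since $R_j/R_j'=1+\gamma_j$,

$$\sum_j\frac{\beta_j[J-a_ie_i]_j}{R_j'}=\sum_j\pi_j+\sum_j\pi_j\gamma_j-\gamma_i\le\sum_j\pi_j<1.$$

The minimum in the claim is therefore at most $\mu$. Now let $\mu\downarrow\Psi_\beta(S,J)$.

**The potential $\Psi_{\mathrm{var}}$.** It suffices to show

$$\sum_i\beta_i\,\Psi_{\mathrm{var}}(S+\beta\circ a,\ J-a_ie_i)\le\Psi_{\mathrm{var}}(S,J).\tag{8}$$

The left side is convex in $a$, so only the vertices of the box $0\le a\le J$ need to be considered. Let $a_j=J_j$ for $j$ in some set $A$, and $a_j=0$ otherwise.

Let $I$ be a random index with distribution $\beta$, and let $T$ be exponential with mean $1$. Take $I,T,E_1,\dots,E_n$ to be independent. Define

$$\tilde E_j=\begin{cases}\beta_jT+1_{\{j\ne I\}}E_j,& j\in A,\\ E_j,& j\notin A.\end{cases}$$

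For $\xi\in\mathbb R^n_{\ge0}$, conditioning on $I$ gives

$$\mathbb E\,e^{-\xi^\top\tilde E}=\frac{\sum_i\beta_i\,(1+1_{\{i\in A\}}\xi_i)}{1+\sum_{j\in A}\beta_j\xi_j}\ \prod_{j=1}^n\frac1{1+\xi_j}=\prod_{j=1}^n\frac1{1+\xi_j}.$$

Hence $\tilde E$ has the same distribution as $E$, and

$$\Psi_{\mathrm{var}}(S,J)=\mathbb E\max_j\,(S_j+J_j\tilde E_j).$$

The maximum is convex in $T$. By Jensen's inequality, replacing $T$ with its mean $1$ does not increase the expectation. The result is

$$\mathbb E\max_j\big(S_j+\beta_ja_j+(J_j-1_{\{j=I\}}a_j)E_j\big),$$

which is the left side of (8). ∎

**Theorem 3 (Performance of the safeguard).** *On all admissible problems and for arbitrary proposals, Algorithm 1 satisfies (1)*

*a) with $c=1$, if the preference $\beta$ is constant and $\Psi_\beta$ is used;*

*b) with $c=H_n$, for every preference sequence, if $\Psi_{\mathrm{var}}$ is used.*

*Proof.* It is shown by induction that $\Psi(S(k),J^\star(k))\le c$. For $k=0$, this follows from (7). For $k\ge1$, an accepted proposal satisfies the inequality by definition. Otherwise, (3), monotonicity and Lemma 2 give

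$$\min_i\Psi(S(k),\phi^i)\le\min_i\Psi\big(S(k),J^\star(k-1)-a_i(k)e_i\big)\le\Psi\big(S(k-1),J^\star(k-1)\big)\le c.$$

Thus $\sum_{k=1}^K\beta_i(k)\ell_i(k-1)\le S_i(K)\le c$ for all $K$. Undoing the scaling yields (1). ∎

Algorithm 1 needs no optimal control problem beyond the $n+1$ solved in [1]. It is also compatible with the stability theorem in [1, Section 4.2]. Under Assumption 1, that theorem gives asymptotic stability if no selected plan is strictly worse than the candidate in every objective. (At $k=0$ and for $z(0)\in Z_0$, the plan generated by $\kappa$ takes the place of the candidate.) An IM always meets this condition, so Algorithm 1 is stabilizing whenever the accepted proposals meet it.

As an illustration, consider the problem from Theorem 2a) with $n=N=2$ and $\beta=(\frac12,\frac12)$. There, WS(1) starts with $J_1^\star(0)=3$ and yields $J_1^{\mathrm{cl}}=\infty$. With the safeguard, $J_1^{\mathrm{cl}}\le6$.

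### 4.2 Optimality of the Performance Factors

The lower bounds use problems with prescribed image sets. The following lemma is proven in Appendix A.

**Lemma 3 (Realization).** *Let $N\ge2$, and let $P_0,\dots,P_K\subset\mathbb R^n_{>0}$ be compact. Let $p_k\in P_k$ for $0\le k\le K$, and let $q_k\in P_k$ satisfy $q_k<p_{k-1}$ for $1\le k\le K$. Then there is an admissible problem with horizon $N$ and states $o_0,\dots,o_K$ such that:*

- *$\mathbf J(o_k)=P_k$ for all $k$;*
- *for $k\ge1$, some plan from $o_{k-1}$ with cost $p_{k-1}$ first moves to $o_k$, at the stage cost $p_{k-1}-q_k$.*

*The problem has convex fronts if all $P_k$ are convex.*

**Theorem 4 (Lower bounds).** *Fix $n\ge2$ and $N\ge2$.*

*a) For a constant $\beta>0$, no DM rule has a performance factor below $1$ on admissible problems with convex fronts.*

*b) No DM rule has a performance factor below $H_n$ on admissible problems with arbitrary preference sequences.*

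*c) For a constant $\beta>0$, no memoryless DM rule has a finite performance factor on admissible problems.*

*Proof.* A DM rule observes only image sets and preferences. It can therefore be run on sets $P_0,\dots,P_K$ first, which yields its selections $p_k$, and the points $q_k$ can be chosen afterwards. Lemma 3 then provides a closed loop with $J^\star(k)=p_k$ and $\ell(k-1)=p_{k-1}-q_k$.

In each construction, $P_k$ contains a point strictly below $p_{k-1}$. By the same lemma, every initial segment occurs in an admissible problem, so the rule is defined on it. Let $\theta\in(0,1)$.

**Part a).** Take an integer $M>2n$ with $\beta\ge\mathbf 1/M$. Set $K=M-2n$, $s_k=1-k/M$ and

$$P_0=\{\beta\},\qquad P_k=s_k\,\{p\ge\mathbf 1/M\mid\operatorname{sum}(p)=1\},\quad k\ge1.$$

Since $\operatorname{sum}(p_K)=2n/M$, some index $i$ has $[p_K]_i\ge2/M$. By (2), $[p_k]_i\ge2/M$ for all $k\le K$. Therefore both $p_{k-1}-e_i/M$ and $(s_k/s_{k-1})p_{k-1}$ belong to $P_k$. Choose

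$$q_k=\theta\,(p_{k-1}-e_i/M)+(1-\theta)\,\frac{s_k}{s_{k-1}}\,p_{k-1}<p_{k-1}.$$

Then $J_i^{\mathrm{cl}}\ge\theta K/M$ and $J_i^\star(0)=\beta_i$, so (1) forces $c\ge\theta K/M$. Let $M\to\infty$ and $\theta\to1$.

**Part b).** Set $P_0=\{\mathbf 1\}$ and $U_1=\{1,\dots,n\}$. For $k=1,\dots,n$, let $\beta(k)$ be uniform on $U_k$, and let

$$P_k=\big\{\theta\,(p_{k-1}-\theta\,[p_{k-1}]_j\,e_j)\ \big|\ j\in U_k\big\}.$$

The rule selects the point of some index $j_k$. Put $U_{k+1}=U_k\setminus\{j_k\}$.

The index $i=j_n$ belongs to all of $U_1,\dots,U_n$. Let $q_k$ be the point of $P_k$ with index $i$. Then $[p_{k-1}]_i=\theta^{k-1}$, and

$$\ell_i(k-1)=\theta^{k-1}(1-\theta+\theta^2)\ge\theta^{n+1}.$$

Since $\beta_i(k)=1/(n-k+1)$ and $J_i^\star(0)=1$, it follows that $c\ge\theta^{n+1}H_n$. Let $\theta\to1$.

**Part c).** Fix $M\in\mathbb N$, choose $\theta^M=\frac12$, and define

$$G(r,s)=\theta^{r+s}\,(2^{-r},2^{-s},1,\dots,1).$$

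For $(r,s)\in\{0,\dots,M-1\}^2$, present the rule with the previous cost $G(r,s)$ and the image set $\{G(r+1,s),G(r,s+1)\}$. Mark the pair $(r,s)$ if the first point is selected.

After exchanging the roles of objectives $1$ and $2$ if necessary, at least half of the pairs are marked. Hence, for some $s$, at least $M/2$ of the pairs $(r,s)$ are marked.

Set $P_0=\{G(0,s)\}$. For $k=1,\dots,M$, let $q_k=G(k-1,s+1)$ if $(k-1,s)$ is marked, and $q_k=G(k,s)$ otherwise. Let $P_k=\{G(k,s),q_k\}$. The rule is memoryless, so it selects $p_k=G(k,s)$ at every step. Each marked pair contributes

$$\ell_2(k-1)=\theta^{k-1}(1-\theta/2)\,J_2^\star(0)\ge J_2^\star(0)/4.$$

Thus $J_2^{\mathrm{cl}}\ge M J_2^\star(0)/8$, and $M$ is arbitrary. ∎

Theorems 1, 3 and 4 together establish Table 1.

**Remark 3 (Relation to online allocation).** Selecting the $i$-th IM with probability $\beta_i$ satisfies (4) in expectation. Algorithm 1 derandomizes this lottery by a potential, which is a standard technique. Reciprocal potentials related to $\Psi_\beta$ are used for online fair division in [8, 9].

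The shrinking support in Theorem 4b) is the classical adversary for the online chairman assignment problem. The optimal bound for that problem is $H_n-1$ [10], also when each round carries a weight common to all participants [11]. In the present setting, the weights $a_i(k)$ differ between the objectives and are limited by the remaining costs. Lemma 2 handles these two features.

**Remark 4 (Scope of the lower bounds).** Theorem 4 describes what DM alone can achieve under (2). A controller that inspects the stage costs can deduct them from the upper bound and obtain $c=1$ directly, in the manner of [2]. It then gives up the larger selection set that motivates (2). Theorem 4 also uses that a performance factor must hold for every plan with the selected cost vector.

## 5 Conclusion

This paper determined what a preference guarantees in the nominal closed loop of IM-informed MOMPC. On convex fronts, PS(2) and PS(4) give a constant preference a direct meaning: objective $i$ exceeds its first prediction by at most the factor $1/\beta_i$. With three or more objectives, they are the only methods in List 1 that have a finite performance factor.

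On arbitrary fronts, an acceptance test restores this guarantee for any method. If the preference may change online, the best factor among deterministic rules based on attainable cost vectors and preferences is exactly $H_n$.

The problems constructed for Theorem 4 have disconnected state constraint sets. Whether smaller factors are possible for smooth nonconvex fronts of bounded curvature remains open, as does the effect of disturbances.

## Appendix A: Proof of Lemma 3

Choose $\varepsilon>0$ with $N\varepsilon\mathbf 1\le p$ for all $p\in\bigcup_kP_k$. Consider a directed graph with the nodes $o_0,\dots,o_K$ and $g_0,\dots,g_{N-1}$. For $j\ge1$, there is an edge $g_j\to g_{j-1}$ with cost $\varepsilon\mathbf 1$. The edges leaving $o_k$ are:

1. for each $p\in P_k$, an edge to $g_{N-1}$ with cost $p-(N-1)\varepsilon\mathbf 1$;
2. if $k\ge1$, an edge to $g_{N-2}$ with cost $q_k-(N-2)\varepsilon\mathbf 1$;
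3. if $k<K$, an edge to $o_{k+1}$ with cost $p_k-q_{k+1}$.

Identify $g_0$ with $0$ and the other nodes with distinct integers that are at least $2$. Let $Z_0=[-1,1]$, and let $Z$ consist of $Z_0$ and the nodes. Let $V$ be the compact set of all edges, written as triples (tail, head, cost).

On $Z_0$, set $f=0$ and $\ell=F=|z|\mathbf 1$. At a node $z\notin Z_0$, let $\ell(z,v)$ be the cost of $v$. Let $f(z,v)$ be the head of $v$ if $z$ is its tail, and $-2\notin Z$ otherwise.

These maps are continuous on their compact domains, and all edge costs are bounded below by a positive vector. Hence Assumption 1 holds with $z_*=0$ and any $\kappa$.

A plan from $o_k$ must reach $g_0$ within $N$ steps, after which no cost accrues. The only possibilities are:

- an edge of type 1, which takes $N$ steps in total and gives any cost $p\in P_k$;
- the edge of type 2, which takes $N-1$ steps and gives the cost $q_k$;
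- the edge of type 3 followed by the edge of type 2, which takes $N$ steps and gives the cost $p_k$.

Thus $\mathbf J(o_k)=P_k$, and the last plan has the required first step. The image set of every other state is a single point, which proves the statement on convexity. ∎
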